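\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\av}[1]{\xrightarrow{\,#1\,}}

\title{Asymptotic majorization with limited communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the exact conversion of many copies of one entangled bipartite pure state into copies of another, both of finite Schmidt rank. When classical communication is free, the problem is that of majorization of tensor powers, and Jensen \cite{Jensen} proved that the optimal rate is the smallest ratio of R\'enyi entropies. Our main result, Theorem \ref{main}, is a single-letter formula for the optimal rate when $n$ copies come with a budget of $cn+o(n)$ bits and $qn$ qubits of communication, for all $c,q\ge0$. Jensen's formula is the case where $q=0$ and $c$ is large.
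\end{abstract}

\section{Introduction}

Let $P$ and $Q$ be finitely supported probability distributions, neither a point mass, and let $\psi_P=\sum_i\sqrt{P(i)}\,|i\rangle|i\rangle$. By Nielsen's theorem \cite{Nielsen}, local operations and classical communication can turn $\psi_P$ exactly into $\psi_Q$ if and only if $Q$ majorizes $P$. Confirming a conjecture of Fritz \cite[Example 8.26]{Fritz}, Jensen \cite[Theorem 3.11]{Jensen} showed that the best exact rate is
\begin{equation}\label{jensen}
R(P,Q)=\min_{\alpha\in[0,\infty]}\frac{H_\alpha(P)}{H_\alpha(Q)}.
\end{equation}
Here communication is not counted. We ask for the best exact rate $R(P,Q;c,q)$ when the parties hold $n$ copies of $\psi_P$ and may exchange only $cn+o(n)$ bits and $qn$ qubits. Put
\[
F_P(\alpha)=\log\sum_iP(i)^\alpha,\qquad \Delta(P)=\lambda F_P(\alpha)+\mu F_P(\gamma)-F_P(\beta),\qquad \beta=\lambda\alpha+\mu\gamma .
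\]
Theorem \ref{main} states that
\begin{equation}\label{intro}
R(P,Q;c,q)=\inf_{\substack{\alpha,\gamma>0,\ \lambda,\mu\ge0\\ \lambda+\mu\ge1,\ \Delta(Q)>0}}\frac{\Delta(P)+cv+qw}{\Delta(Q)},
\end{equation}
where $v=\lambda(\alpha-1)_++\mu(\gamma-1)_++(1-\beta)_+$ and $w=\lambda|\alpha-1|+\mu|\gamma-1|+|1-\beta|$. The upper bound holds for interactive protocols, and one-way protocols approach it.

For $q=0$ and $c\ge H_0(P)$, formula \eqref{intro} reduces to \eqref{jensen} (Corollary \ref{large}). For $c=q=0$ the rate is instead decided by the second derivatives of $F_P$ and $F_Q$ and by the multiplicities of the largest probabilities (Corollary \ref{zero}). Another consequence is that exact entanglement concentration at the optimal rate $H_\infty(P)$, without quantum communication, costs precisely $H_1(P)-H_\infty(P)$ bits per copy (Corollary \ref{conc}).

Our main tool is Proposition \ref{oneshot}, a version of Nielsen's theorem that counts bits. Writing $u_k$ for the uniform distribution on $k$ points, it says that if $Q\otimes u_{2^b}\preceq P\preceq Q$, then $b+36$ bits and $18$ additional ebits suffice for exact conversion, whatever the dimension. We obtain the two majorizations from Jensen's work, after choosing a suitable entangled state for the parties to discard.

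Formula \eqref{jensen} has since been extended to statistical experiments \cite{MPST,FFHT,Haapasalo}, again with no count of communication. The cost of communication has its own literature. Daftuar and Hayden \cite{DH} related the single-copy problem to Horn's problem on sums of Hermitian matrices. Lower bounds were found by van Dam and Hayden \cite{vDH}, Hayden and Winter \cite{HW}, and Harrow and Lo \cite{HL}. In particular, the spread $H_0-H_\infty$ grows by at most one per bit sent \cite{HW}, and our converse generalizes this. Harrow \cite{Spread} proposed measuring bits and qubits by the range of entanglement that they can create or destroy, which is the picture behind Lemma \ref{residue}. Coudron and Harrow \cite{CH} described the single-copy cost, up to constant factors and smoothing, by a transport distance between the logarithms of the Schmidt coefficients. Proposition \ref{oneshot} borrows their use of a coupling, but transports the logarithms of the positions in the sorted list. Recently, Viesti and Streltsov \cite{VS} studied the cost of exact conversion with catalysts and its amortization over many copies, and \cite{NoComm} treats conversion with vanishing error and no communication, where a variance also enters the rate. We know of no earlier formula for the exact trade-off between general $P$ and $Q$.

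\section{Majorization with a bounded number of messages}

Logarithms are to base $2$. Distributions have finite support, and are called non-trivial if they are not point masses. The R\'enyi entropy $H_\alpha(P)=F_P(\alpha)/(1-\alpha)$ is extended by continuity to $\alpha\in[0,\infty]$, and it is non-increasing in $\alpha$. An ebit is a copy of $\psi_{u_2}$.

All matrices called $A$, $B$ or $C$ are positive semidefinite, and a non-negative vector is regarded as a diagonal matrix. We write $A^\downarrow$ for the list of eigenvalues of $A$ in non-increasing order, padded with zeros, and $A\simeq B$ if $A^\downarrow=B^\downarrow$. We write $A\preceq B$ if the traces agree and every partial sum of $A^\downarrow$ is at most the corresponding partial sum of $B^\downarrow$. For $\alpha>0$ let $\|A\|_\alpha=(\operatorname{Tr}A^\alpha)^{1/\alpha}$.

\begin{definition}
A \emph{protocol} between Alice and Bob is a finite sequence of steps. Each step is a local quantum channel on finite-dimensional systems, or the transmission of one bit or one qubit in either direction. The choice of step may depend on the bits sent so far. The protocol \emph{uses $b$ bits and $a$ qubits} if no run sends more than this. It \emph{converts $P$ into $Q$} if its output on input $\psi_P$ is exactly $\psi_Q$.
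\end{definition}

Local channels include discarding, so the parties may throw away an entangled state at no cost. The next two lemmas translate between protocols and sums of matrices. The first is a form of the Lo--Popescu reduction \cite{LP}; see also \cite{HL,DH}.

\begin{lemma}\label{structure}
Suppose that a protocol with $b$ bits and no qubits converts $P$ into $Q$. Then $P=\sum_{j=1}^kA_j$ with $k\le2^b$ and $A_j\simeq p_j\,Q\otimes J_j$, for some distributions $J_j$ and some $p_j>0$ with sum $1$.
\end{lemma}

\begin{proof}
Replace each local channel by an isometry whose environment stays with the same party. To send a bit is to measure a qubit and announce the result. Given the bits sent so far, the state is then an unnormalized pure vector. These vectors form a binary tree with at most $2^b$ leaves, and we omit those that vanish. The outputs at the leaves add up to the pure state $\psi_Q$, so each is proportional to it. Hence the vector at leaf $j$ is $\sqrt{p_j}\,\psi_Q\otimes\phi_j$ for a bipartite pure state $\phi_j$. Let $J_j$ be the spectrum of a marginal of $\phi_j$.

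The two marginals of a pure vector have the same non-zero spectrum, and local isometries preserve it. When one party measures, the marginal of the other is the sum of its two marginals after the measurement. By induction from the leaves, any matrix with the spectrum of a node is a sum of matrices with the spectra of the leaves below it. At the root this is the claim.
\end{proof}

\begin{definition}
We write $A\av{k}B$ if $A=\frac1k\sum_{j=1}^kB_j$ for some matrices $B_j\simeq B$.
\end{definition}

The $B_j$ are supported on the support of $A$, so this relation depends only on $A^\downarrow$ and $B^\downarrow$. The use of qubits in the next lemma is Harrow's coherent superdense coding \cite{Cobit}.

\begin{lemma}\label{protocol}
Let $a,b\ge0$ be integers and suppose that $P\av{2^{b+2a}}Q$. Then a protocol with $b$ bits and $a$ qubits, all sent from Alice to Bob, converts $P\otimes u_{2^a}$ into $Q\otimes u_{2^{2a}}$.
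\end{lemma}

\begin{proof}
Let $k=2^{b+2a}$. After padding $Q$ with zeros we have $P=\frac1k\sum_jV_jQV_j^*$ with $V_j$ unitary. The vector
\[
k^{-1/2}\sum_j|j\rangle\otimes(1\otimes V_j)\psi_Q,
\]
in which Alice holds the first register, has marginal $P$ on Bob's side. Alice can therefore prepare it from $\psi_P$ by a local isometry. Write $j=(j_1,j_2)$, where $j_1$ has $b$ bits and $j_2$ has $2a$ bits. Alice measures $j_1$ and sends it. Controlled on $j_2$, she applies Pauli operators to her halves of the $a$ ebits, and sends these $a$ qubits. Bob rotates the Bell basis to the computational basis. The effect is $|j_2\rangle\mapsto|j_2\rangle|j_2\rangle$. Finally Bob applies $V_j^*$, controlled on $j$, which leaves $\psi_Q\otimes2^{-a}\sum_{j_2}|j_2\rangle|j_2\rangle$.
\end{proof}

A \emph{move} on a non-negative vector either splits some of its entries into two non-negative parts each, or merges some disjoint pairs of entries by adding them. The reverse of a move is a move.

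\begin{lemma}\label{rules}
\begin{enumerate}
\item[(i)] If $A\av{k}B\av{l}C$, then $A\av{kl}C$. If $A\av{k}B$, then $A\av{kl}B$ and $A\otimes C\av{k}B\otimes C$ for all $l$ and $C$. If $A_i\av{k}B_i$ for each $i$, then $\bigoplus_iA_i\av{k}\bigoplus_iB_i$.
\item[(ii)] If a non-negative vector $S$ has at most $k$ entries and sum $s$, then $s\,u_k\av{k}S$ and $S\av{k}(s)$.
\item[(iii)] If $B$ is obtained from $A$ by a move, then $A\otimes u_2\av{4}B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate from the definition. For (ii), pad $S$ to length $k$. The average of its $k$ cyclic shifts is $s\,u_k$. Moreover $S=\frac1k\sum_{j=1}^k z_jz_j^*$, where $z_j(i)=\omega^{ij}\sqrt{S(i)}$ and $\omega$ is a primitive $k$th root of unity, and $z_jz_j^*\simeq(s)$. For (iii), part (ii) gives $(s_1+s_2)u_2\av{2}(s_1,s_2)$ and $(s_1,s_2)\otimes u_2\av{4}(s_1+s_2)$. Take direct sums, with $s_2=0$ for the entries that are left alone.
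\end{proof}

For a distribution $P$, let $L_P$ be the random variable $\lfloor\log i\rfloor$, where $i\in\{1,2,\dots\}$ is drawn from $P^\downarrow$. We now show that a bounded number of moves makes any distribution constant on dyadic blocks.

\begin{lemma}\label{flatten}
For every distribution $P$ there is a random variable $X$, with values in the non-negative integers and coupled to $L_P$ so that $L_P-1\le X\le L_P$, such that seven moves take $P$ to
\[
\bar P=\bigoplus_j\Pr[X=j]\,u_{2^j}.
\]
\end{lemma}

\begin{proof}
Let $P=P^\downarrow$. Block $j$ consists of the positions $2^j\le i<2^{j+1}$. Put $h_j=P(2^{j+1})$. For $i$ in block $j\ge1$ we have $h_j\le P(i)\le h_{j-1}$. In the first move, split each such $P(i)$ into $h_j$ and the excess $P(i)-h_j\in[0,h_{j-1}]$. In the next two moves, for every $i\ge1$, merge the excesses of positions $2i$ and $2i+1$ into what remains at position $i$. All mass has stayed in its block or moved down by one block. Let $X$ be the block in which it now lies.

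Block $0$ has a single entry. For $j\ge1$ the entries of block $j$ now lie in $[h_j,3h_j]$, so they vanish if $h_j=0$. If $h_j>0$, lay them end to end as intervals, and also cut the resulting segment into $2^j$ equal intervals. In both partitions all lengths lie in $[h_j,3h_j]$, so an interval of one overlaps at most four intervals of the other in positive length. Two splitting moves lead to the common refinement, and two merging moves lead from there to the equal partition. These four moves are made in all blocks at once.
\end{proof}

\begin{proposition}\label{oneshot}
Let $P,Q$ be distributions and $b\ge0$ an integer with $Q\otimes u_{2^b}\preceq P\preceq Q$. Then
\[
P\otimes u_{2^{18}}\av{2^{b+36}}Q .
\]
\end{proposition}

\begin{proof}
Let $I_P$ be a position drawn from $P^\downarrow$, and write $\st$ for the usual stochastic order. The relation $P\preceq Q$ says that $I_Q\st I_P$. Likewise $I_P\st I_{Q\otimes u_{2^b}}\st2^bI_Q$. Hence
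\[
L_Q\st L_P\st L_Q+b .
\]
Apply Lemma \ref{flatten} to $P$ and $Q$, obtaining $(X,\bar P)$ and $(Y,\bar Q)$, and put $X'=X+1$. Then
\[
Y\st X'\st Y+b+2,\qquad \bar P\otimes u_2=\bigoplus_j\Pr[X'=j]\,u_{2^j}.
\]
Realize $X'$ and $Y$ as their quantile functions evaluated at one uniform random variable, and let $\pi(j,l)=\Pr[X'=j,\,Y=l]$. Every pair with $\pi(j,l)>0$ satisfies
\begin{equation}\label{band}
0\le j-l\le b+2 .
\end{equation}
These pairs can be listed so that both coordinates are non-decreasing. Each pair is then the first with its value of $l$ or the first with its value of $j$. Let $E_1$ consist of the pairs that are the first with their value of $l$, and let $E_2$ consist of the rest. Each $l$ occurs in at most one pair of $E_1$, and each $j$ in at most one pair of $E_2$. Define
\[
S_j=\bigoplus_{l:(j,l)\in E_1}\pi(j,l)\,u_{2^l},\qquad T_l=\bigoplus_{j:(j,l)\in E_2}\pi(j,l)\,u_{2^j},
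\]
with sums $s_j$ and $t_l$, and
\[
A=\bigoplus_js_j\,u_{2^j}\oplus\bigoplus_lT_l,\qquad B=\bigoplus_jS_j\oplus\bigoplus_lt_l\,u_{2^l}.
\]
The probability $\Pr[X'=j]$ is $s_j$ plus at most one term from $E_2$, so one splitting move takes $\bar P\otimes u_2$ to $A$. In the same way one merging move takes $B$ to $\bar Q$.

We compare $A$ and $B$ summand by summand. By \eqref{band}, $T_l\otimes u_2\simeq u_{2^l}\otimes T'$ for a vector $T'$ with fewer than $2^{b+4}$ entries. Lemma \ref{rules} gives
\[
T_l\otimes u_2\av{2^{b+4}}t_l\,u_{2^l}.
\]
Next fix $j$, and let $g=\max(j-b-2,0)$ and $k=2^{j+1-g}$, which divides $2^{b+4}$. By \eqref{band}, $S_j\simeq u_{2^g}\otimes S'$ for a vector $S'$ with fewer than $k$ entries. Lemma \ref{rules} gives
\[
s_j\,u_{2^j}\otimes u_2\simeq u_{2^g}\otimes s_j\,u_k\av{k}S_j .
\]
Taking direct sums, $A\otimes u_2\av{2^{b+4}}B$.

The passage from $P$ through $\bar P$, $A$, $B$ and $\bar Q$ to $Q$ thus consists of $7+1+1+7=16$ moves, two further factors $u_2$, and one average of $2^{b+4}$ terms. By Lemma \ref{rules} it needs $18$ factors $u_2$ and $4^{16}\cdot2^{b+4}=2^{b+36}$ terms in all.
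\end{proof}

In the opposite direction we shall use the classical relations
\begin{equation}\label{kyfan}
\bigoplus_jA_j\ \preceq\ \sum_jA_j\ \preceq\ \sum_jA_j^\downarrow ;
\end{equation}
see \cite{Bhatia}. The second is Ky Fan's inequality. The first holds because the block matrix $(A_i^{1/2}A_j^{1/2})_{i,j}$ has the same non-zero spectrum as $\sum_jA_j$ and majorizes its block diagonal.

\begin{remark}
If a protocol with $b$ bits and no qubits discards no entanglement, so that all $J_j$ in Lemma \ref{structure} are trivial, then \eqref{kyfan} gives $Q\otimes u_{2^b}\preceq\bigoplus_jp_jQ\preceq P\preceq Q$. The hypothesis of Proposition \ref{oneshot} is therefore necessary for such protocols. Some additional entanglement is needed in its conclusion. The pair $P=u_{d+1}$, $Q=u_d$ satisfies the hypothesis with $b=1$. But a matrix of size $d+1$ with spectrum $Q$ has the form $(1-zz^*)/d$ with $z$ a unit vector, so $P\av{k}Q$ forces $k\ge d+1$.
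\end{remark}

\section{A necessary and sufficient condition on the rate}

\begin{definition}
Let $\Theta$ be the set of $\theta=(\alpha,\gamma,\lambda,\mu)$ with $\alpha,\gamma>0$, $\lambda,\mu\ge0$ and $\lambda+\mu\ge1$. For $\theta\in\Theta$ put $\beta=\lambda\alpha+\mu\gamma$ and
\begin{align*}
\Delta_\theta(P)&=\lambda F_P(\alpha)+\mu F_P(\gamma)-F_P(\beta),\\
v_\theta&=\lambda(\alpha-1)_++\mu(\gamma-1)_++(1-\beta)_+,\\
w_\theta&=\lambda|\alpha-1|+\mu|\gamma-1|+|1-\beta| .
\end{align*}
\end{definition}

The function $\Delta_\theta$ is additive under tensor products, and direct computation gives
\begin{equation}\label{ebit}
\Delta_\theta(u_2)=\lambda+\mu-1,\qquad w_\theta=2v_\theta+\Delta_\theta(u_2).
\end{equation}
It is also non-negative. Indeed, let $P_\alpha$ be the distribution proportional to $P(i)^\alpha$ and let $s=\lambda+\mu\ge1$. By H\"older's inequality,
\[
2^{-\Delta_\theta(P)}=\sum_iP_\alpha(i)^\lambda P_\gamma(i)^\mu\le\sum_iP_\alpha(i)^{\lambda/s}P_\gamma(i)^{\mu/s}\le1 .
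\]

\begin{proposition}\label{converse}
If a protocol with $b$ bits and $a$ qubits converts $P$ into $Q$, then for all $\theta\in\Theta$
\[
\Delta_\theta(Q)\le\Delta_\theta(P)+b\,v_\theta+a\,w_\theta .
\]
\end{proposition}

\begin{proof}
Teleporting the qubits gives a protocol with $b+2a$ bits and no qubits that converts $P\otimes u_{2^a}$ into $Q$. By \eqref{ebit} it therefore suffices to treat $a=0$.

Write $P=\sum_{j=1}^kA_j$ as in Lemma \ref{structure}. For $0<s\le1$,
\[
\Big(\sum_j\|A_j\|_s\Big)^s\le\Big\|\sum_jA_j^\downarrow\Big\|_s^s\le\|P\|_s^s\le\sum_j\|A_j\|_s^s\le k^{1-s}\Big(\sum_j\|A_j\|_s\Big)^s .
\]
The first step is the reverse Minkowski inequality. The next two follow from \eqref{kyfan} and the concavity of $x^s$, and the last follows from concavity alone. For $s\ge1$ all four inequalities are reversed. Hence $G(s)=s\log\sum_j\|A_j\|_s$ satisfies
\begin{equation}\label{Gbounds}
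F_P(s)-b(1-s)_+\le G(s)\le F_P(s)+b(s-1)_+\qquad(s>0).
\end{equation}
We also have $G=F_Q+G_0$, where $G_0(s)=s\log\sum_jp_j\|J_j\|_s$. The inequality $\Delta_\theta(J_j)\ge0$ reads
\[
\|J_j\|_\beta\le\|J_j\|_\alpha^{\lambda\alpha/\beta}\,\|J_j\|_\gamma^{\mu\gamma/\beta},
\]
and the two exponents add up to $1$. H\"older's inequality for the sum over $j$ now gives $G_0(\beta)\le\lambda G_0(\alpha)+\mu G_0(\gamma)$. Together with \eqref{Gbounds}, this yields
\[
\Delta_\theta(Q)\le\lambda G(\alpha)+\mu G(\gamma)-G(\beta)\le\Delta_\theta(P)+b\,v_\theta .\qedhere
\]
\end{proof}

With $\lambda+\mu=1$ and $\beta=1$, the limit $\alpha\to0$, $\gamma\to\infty$ is the bound of \cite{HW} on the spread $H_0-H_\infty$.

We now show that asymptotically there are no other obstructions. Fix $r,c,q\ge0$ and consider the condition
\begin{equation}\label{cond}
r\,\Delta_\theta(Q)\le\Delta_\theta(P)+c\,v_\theta+q\,w_\theta\qquad\text{for all }\theta\in\Theta .
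\end{equation}
Put $\kappa=c+2q$ and $D(\alpha)=H_\alpha(P)+q-rH_\alpha(Q)$, and define
\[
F^-(\alpha)=(1-\alpha)D(\alpha)-\kappa(1-\alpha)_+,\qquad F^+(\alpha)=(1-\alpha)D(\alpha)+\kappa(\alpha-1)_+ .
\]
By \eqref{ebit}, the inequality in \eqref{cond} for a given $\theta$ is the same as
\begin{equation}\label{cond2}
F^-(\beta)\le\lambda F^+(\alpha)+\mu F^+(\gamma).
\end{equation}
The next lemma is a variant of the sandwich theorem for convex functions \cite{BMN}.

\begin{lemma}\label{lines}
The following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{cond} holds.
\item[(ii)] Inequality \eqref{cond2} holds for all $\theta\in\Theta$ with $\lambda+\mu=1$ or $\mu=0$.
\item[(iii)] For each $\beta>0$ there is an affine function $\ell_\beta$ with $\ell_\beta(0)\ge0$, $\ell_\beta(\beta)=F^-(\beta)$ and $\ell_\beta\le F^+$ on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
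Clearly (i) implies (ii). Assume (ii), fix $\beta$, and try $\ell_\beta(s)=F^-(\beta)-y(s-\beta)$. Since $F^-\le F^+$ and $F^+$ is continuous, it is enough to find $y$ with
\[
\max\Big\{-\frac{F^-(\beta)}{\beta},\ \frac{F^-(\beta)-F^+(\gamma)}{\gamma-\beta}\Big\}\le y\le\frac{F^+(\alpha)-F^-(\beta)}{\beta-\alpha}\qquad\text{whenever }0<\alpha<\beta<\gamma .
\]
Such a $y$ exists if every lower bound is at most every upper bound. For the first lower bound this is \eqref{cond2} with $\lambda=\beta/\alpha$ and $\mu=0$. For the second it is \eqref{cond2} with $\lambda=(\gamma-\beta)/(\gamma-\alpha)$ and $\mu=1-\lambda$. This proves (iii).

Finally, (iii) gives for every $\theta\in\Theta$
\[
F^-(\beta)=\lambda\ell_\beta(\alpha)+\mu\ell_\beta(\gamma)-(\lambda+\mu-1)\ell_\beta(0)\le\lambda F^+(\alpha)+\mu F^+(\gamma).\qedhere
\]
\end{proof}

From these affine functions we build the state that will be discarded.

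\begin{lemma}\label{residue}
Assume \eqref{cond} and let $\epsilon>0$. For all sufficiently large $N$ there is a distribution $J$ such that
\[
-\epsilon\le D(\alpha)-\frac1NH_\alpha(J)\le\kappa+\epsilon\qquad\text{for all }\alpha\in[0,\infty].
\]
\end{lemma}

\begin{proof}
The function $D$ is continuous on $[0,\infty]$. Choose $0=\alpha_0<\alpha_1<\dots<\alpha_k<\alpha_{k+1}=\infty$, none equal to $1$, such that $D$ varies by at most $\epsilon/3$ on each $[\alpha_i,\alpha_{i+1}]$, and such that $\alpha_k>1$ and $\max|D|/\alpha_k\le\epsilon/3$. Let $S=\{1,\alpha_1,\dots,\alpha_k\}$. For $\beta\in S$ write the function from Lemma \ref{lines} as $\ell_\beta(\alpha)=x_\beta-\alpha y_\beta$, with $x_\beta\ge0$. Let $\Phi=\max_{\beta\in S}\ell_\beta$. Then $\Phi\le F^+$ on $[0,\infty)$ and $\Phi\ge F^-$ on $S$. In particular $\Phi(1)=0$.

Let $\tilde J$ be the vector that has, for each $\beta\in S$, a group of $\lceil2^{Nx_\beta}\rceil$ entries equal to $2^{-Ny_\beta}$. Since $x_\beta\ge0$,
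\[
2^{N\Phi(\alpha)}\le\sum_i\tilde J(i)^\alpha\le2|S|\,2^{N\Phi(\alpha)}\qquad(\alpha\ge0).
\]
Thus the sum of the entries lies in $[1,2|S|]$. Let $J$ be the normalization of $\tilde J$. For each finite $\alpha\ne1$, as $N\to\infty$,
\[
\frac1NH_\alpha(J)\longrightarrow h(\alpha):=\frac{\Phi(\alpha)}{1-\alpha}.
\]
The bounds on $\Phi$ give $h(0)\le D(0)$, and $D(\alpha_i)-\kappa\le h(\alpha_i)\le D(\alpha_i)$ for $1\le i\le k$. Take $N$ so large that $H_{\alpha_i}(J)/N$ is within $\epsilon/3$ of $h(\alpha_i)$ for $0\le i\le k$.

Let $\alpha\in[\alpha_i,\alpha_{i+1}]$. Then $H_\alpha(J)\le H_{\alpha_i}(J)\le N(D(\alpha)+\epsilon)$. If $i<k$, also $H_\alpha(J)\ge H_{\alpha_{i+1}}(J)\ge N(D(\alpha)-\kappa-\epsilon)$. For $i=k$ we use $H_\infty(J)\ge(1-1/\alpha_k)H_{\alpha_k}(J)$, which follows from $\max J\le\|J\|_{\alpha_k}$. It gives
\[
\frac1NH_\alpha(J)\ge h(\alpha_k)-\frac{h(\alpha_k)}{\alpha_k}-\frac\epsilon3\ge D(\alpha_k)-\kappa-\frac{2\epsilon}3\ge D(\alpha)-\kappa-\epsilon .\qedhere
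\]
\end{proof}

To pass from entropies to majorization we quote the result that underlies \eqref{jensen}.

\begin{proposition}[{Jensen \cite[Proposition 3.7]{Jensen}}]\label{powers}
If $A$ and $B$ are distributions with $H_\alpha(A)>H_\alpha(B)$ for all $\alpha\in[0,\infty]$, then $A^{\otimes t}\preceq B^{\otimes t}$ for all sufficiently large $t$.
\end{proposition}

\begin{proposition}\label{direct}
Let $P$ and $Q$ be non-trivial, assume \eqref{cond}, and let $0\le r'<r$. Then for large $n$ there are protocols that convert $P^{\otimes n}$ into $Q^{\otimes\lfloor r'n\rfloor}$ with $cn+o(n)$ bits and at most $qn$ qubits, all sent from Alice to Bob.
\end{proposition}

\begin{proof}
Fix $\epsilon>0$. We first construct a protocol for a block of fixed length. Take $N$ and $J$ as in Lemma \ref{residue}, with $\epsilon N>1+H_0(Q)\ge2$. Put
\[
m=\lceil rN\rceil,\qquad e=\lceil(q+2\epsilon)N\rceil,\qquad b=\lceil(\kappa+4\epsilon)N\rceil,
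\]
and let $A=P^{\otimes N}\otimes u_{2^e}$ and $B=Q^{\otimes m}\otimes J$. The difference $H_\alpha(A)-H_\alpha(B)$ is within $1+H_0(Q)$ of $ND(\alpha)-H_\alpha(J)+2\epsilon N$, which lies in $[\epsilon N,(\kappa+3\epsilon)N]$. Hence
\[
H_\alpha(B)<H_\alpha(A)<H_\alpha(B\otimes u_{2^b})\qquad\text{for all }\alpha\in[0,\infty].
\]
By two applications of Proposition \ref{powers} there is $t\ge38$ with $B^{\otimes t}\otimes u_{2^{bt}}\preceq A^{\otimes t}\preceq B^{\otimes t}$. With $M=Nt$, Proposition \ref{oneshot} gives
\[
P^{\otimes M}\otimes u_{2^{et+18}}\av{2^{bt+36}}Q^{\otimes mt}\otimes J^{\otimes t}.
\]
Apply Lemma \ref{protocol} with $a=\lfloor qM\rfloor$ qubits, noting that $2a\le bt$, and discard the copies of $\psi_J$. The resulting protocol turns $M$ copies of $\psi_P$ into at least $rM$ copies of $\psi_Q$. Since $\epsilon M>2t\ge t+38$, the number of bits it sends is
\[
bt+36-2a\le(c+4\epsilon)M+t+38\le(c+5\epsilon)M .
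\]
It needs $et+18+a$ ebits and returns $2a$, so its net consumption of ebits is
\[
0\le et+18-a\le2\epsilon M+t+19\le3\epsilon M .
\]

Run this protocol $s$ times in succession, reusing the returned ebits. At most $2a+3\epsilon Ms$ ebits are needed in all, and we make them from further copies of $\psi_P$. As $P$ is non-trivial, $P^{\otimes n_0}\preceq u_2$ for some $n_0$. Nielsen's one-way protocol \cite{Nielsen} then makes one ebit from $n_0$ copies with some number $b_0$ of bits, where $n_0$ and $b_0$ depend only on $P$.

Given a large $n$, take the largest $s$ with $Ms+n_0(2a+3\epsilon Ms)\le n$. Then $Ms=n/(1+3\epsilon n_0)-O(1)$. If $\epsilon$ is small and $n$ is large, we obtain at least $rMs\ge r'n$ copies of $\psi_Q$, and we discard the surplus. We have sent $as\le qn$ qubits and at most $(c+5\epsilon+3\epsilon b_0)n+O(1)$ bits. Since $\epsilon$ was arbitrarily small, the least possible number of bits is at most $cn+o(n)$.
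\end{proof}

\begin{definition}
For $c,q\ge0$, let $R(P,Q;c,q)$ be the supremum of those $r\ge0$ for which, for large $n$, there are protocols that convert $P^{\otimes n}$ into $Q^{\otimes\lfloor rn\rfloor}$ with at most $cn+o(n)$ bits and at most $qn$ qubits.
\end{definition}

\begin{theorem}\label{main}
Let $P$ and $Q$ be non-trivial, finitely supported probability distributions, and let $c,q\ge0$. Then
\[
R(P,Q;c,q)=\inf_{\theta\in\Theta:\ \Delta_\theta(Q)>0}\frac{\Delta_\theta(P)+c\,v_\theta+q\,w_\theta}{\Delta_\theta(Q)} .
\]
The rate is the same if all communication must go from Alice to Bob.
\end{theorem}

\begin{proof}
Call the infimum $r^*$. It is finite, since $\theta=(1,1,2,0)$ gives $\Delta_\theta(Q)=H_2(Q)>0$. The right-hand side of \eqref{cond} is non-negative, so \eqref{cond} holds exactly when $r\le r^*$.

If the rate $r$ is achievable, Proposition \ref{converse} and additivity give
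\[
\lfloor rn\rfloor\Delta_\theta(Q)\le n\Delta_\theta(P)+(cn+o(n))v_\theta+qn\,w_\theta
\]
for each $\theta$. Dividing by $n$ and letting $n\to\infty$ gives \eqref{cond}, so $r\le r^*$. Conversely, Proposition \ref{direct} with $r=r^*$ shows that every rate in $[0,r^*)$ is achievable with one-way communication. The rate $0$ is always achievable.
\end{proof}

\section{Three special cases}

In this section $P$ and $Q$ are non-trivial and $q=0$. We first locate Jensen's rate on the trade-off curve.

\begin{corollary}\label{large}
If $c\ge\max_{\alpha\in[0,\infty]}\big(H_\alpha(P)-R(P,Q)H_\alpha(Q)\big)$, and in particular if $c\ge H_0(P)$, then $R(P,Q;c,0)=R(P,Q)$.
\end{corollary}

\begin{proof}
Limiting communication cannot raise the rate. For $r=R(P,Q)$ we have $0\le D\le c$. Hence $F^-\le0\le F^+$, and \eqref{cond2} holds for all $\theta$.
\end{proof}

At the other end of the curve, communication is sublinear. Let $V_\alpha(P)$ be the variance of $\log P(i)$ when $i$ is drawn from $P_\alpha$, and let $m_P$ be the number of points at which $P$ attains its maximum.

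\begin{corollary}\label{zero}
With fractions of denominator zero read as $\infty$,
\[
R(P,Q;0,0)=\min\Big\{\inf_{\alpha>0}\frac{V_\alpha(P)}{V_\alpha(Q)},\ \frac{\log m_P}{\log m_Q}\Big\}.
\]
\end{corollary}

\begin{proof}
Here $F^-$ and $F^+$ both equal $F=F_P-rF_Q$. By Lemma \ref{lines}(iii), condition \eqref{cond} says that $F$ is convex and that $F(\alpha)-\alpha F'(\alpha)\ge0$ for all $\alpha>0$. As $F_P''(\alpha)=(\ln2)V_\alpha(P)$, convexity means that $V_\alpha(P)\ge rV_\alpha(Q)$ for all $\alpha>0$. For convex $F$ the function $F(\alpha)-\alpha F'(\alpha)$ is non-increasing, so only its limit at infinity matters. Since $F_P(\alpha)-\alpha F_P'(\alpha)=H_1(P_\alpha)$, this limit is $\log m_P-r\log m_Q$.
\end{proof}

For example, let $P$ and $Q$ be non-uniform distributions on two points, and put $t_P=|\ln(P(1)/P(2))|$. Then $V_\alpha(P)$ is a fixed multiple of $t_P^2/\cosh^2(\alpha t_P/2)$, so
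\[
R(P,Q;0,0)=\begin{cases}(t_P/t_Q)^2&\text{if }t_P\le t_Q,\\ 0&\text{if }t_P>t_Q.\end{cases}
\]
In the second case any positive rate requires linear communication, although both \eqref{jensen} and the ratio of the spreads are positive.

Finally we take ebits as the target. By \eqref{jensen}, the rate with free communication is $H_\infty(P)$.

\begin{corollary}\label{conc}
For all $c\ge0$,
\[
R(P,u_2;c,0)=\inf_{\alpha\ge1}\big\{F_P(\alpha)+\alpha H_\infty(P)+c(\alpha-1)\big\}.
\]
This equals $H_\infty(P)$ if and only if $c\ge H_1(P)-H_\infty(P)$.
\end{corollary}

\begin{proof}
We use Lemma \ref{lines}(ii). If $\lambda+\mu=1$, then $\Delta_\theta(u_2)=0$ and there is nothing to check. With $g(\alpha)=(F_P(\alpha)-r)/\alpha$, the inequalities with $\mu=0$ read
\begin{equation}\label{two}
g(\beta)-\frac{c(1-\beta)_+}{\beta}\le g(\alpha)+\frac{c(\alpha-1)_+}{\alpha}\qquad(0<\alpha\le\beta).
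\end{equation}
As $\beta\to\infty$ we have $g(\beta)\to-H_\infty(P)$, so \eqref{two} implies
\begin{equation}\label{one}
r\le F_P(\alpha)+\alpha H_\infty(P)+c(\alpha-1)_+\qquad(\alpha>0).
\end{equation}
Since $F_P$ is convex, $g$ is a convex function of $1/\alpha$. Hence $g(\beta)\le\max\{g(\alpha),-H_\infty(P)\}$ for $\beta\ge\alpha$, and \eqref{one} implies \eqref{two}. The function $F_P(\alpha)+\alpha H_\infty(P)=\log\sum_i(P(i)/\max P)^\alpha$ is non-increasing, so the values $\alpha<1$ may be dropped from \eqref{one}. This proves the formula.

The expression under the infimum is convex in $\alpha$. At $\alpha=1$ its value is $H_\infty(P)$ and its derivative is $c+H_\infty(P)-H_1(P)$, which gives the last claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Jensen} A.~K. Jensen, ``Asymptotic majorization of finite probability distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019. Statement numbers refer to the August 2018 version of arXiv:1808.05157.

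\bibitem{Nielsen} M.~A. Nielsen, ``Conditions for a class of entanglement transformations,'' \emph{Phys. Rev. Lett.}, vol.~83, pp.~436--439, 1999.

\bibitem{Fritz} T.~Fritz, ``Resource convertibility and ordered commutative monoids,'' \emph{Math. Struct. Comput. Sci.}, vol.~27, pp.~850--938, 2017.

\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, ``From Blackwell dominance in large samples to R\'enyi divergences and back again,'' \emph{Econometrica}, vol.~89, pp.~475--506, 2021.

\bibitem{FFHT} M.~U. Farooq, T.~Fritz, E.~Haapasalo, and M.~Tomamichel, ``Matrix majorization in large samples,'' arXiv:2301.07353, 2023.

\bibitem{Haapasalo} E.~Haapasalo, ``Multivariate majorization of continuous statistical experiments,'' arXiv:2606.31296, 2026.

\bibitem{DH} S.~Daftuar and P.~Hayden, ``Quantum state transformations and the Schubert calculus,'' \emph{Ann. Phys.}, vol.~315, pp.~80--122, 2005.

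\bibitem{vDH} W.~van Dam and P.~Hayden, ``R\'enyi-entropic bounds on quantum communication,'' arXiv:quant-ph/0204093, 2002.

\bibitem{HW} P.~Hayden and A.~Winter, ``Communication cost of entanglement transformations,'' \emph{Phys. Rev. A}, vol.~67, 012326, 2003.

\bibitem{HL} A.~W. Harrow and H.-K. Lo, ``A tight lower bound on the classical communication cost of entanglement dilution,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, pp.~319--327, 2004.

\bibitem{Spread} A.~W. Harrow, ``Entanglement spread and clean resource inequalities,'' arXiv:0909.1557, 2009.

\bibitem{CH} M.~Coudron and A.~W. Harrow, ``Universality of EPR pairs in entanglement-assisted communication complexity, and the communication cost of state conversion,'' in \emph{34th Computational Complexity Conference}, 2019.

\bibitem{VS} V.~Viesti and A.~Streltsov, ``Catalytic compression of classical communication in exact entanglement transformations,'' arXiv:2611.21349, 2026.

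\bibitem{NoComm} ``Entanglement entropy is not all you need: asymptotic conversion without communication,'' arXiv:2612.36987, 2026.

\bibitem{LP} H.-K. Lo and S.~Popescu, ``Concentrating entanglement by local actions: beyond mean values,'' \emph{Phys. Rev. A}, vol.~63, 022301, 2001.

\bibitem{Cobit} A.~W. Harrow, ``Coherent communication of classical messages,'' \emph{Phys. Rev. Lett.}, vol.~92, 097902, 2004.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BMN} K.~Baron, J.~Matkowski, and K.~Nikodem, ``A sandwich with convexity,'' \emph{Math. Pannon.}, vol.~5, pp.~139--144, 1994.

\end{thebibliography}
\end{document}
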